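\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,textwidth=5.8in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{Online false discovery rate control for anomaly detection\\ without calibrated tails}
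\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online false discovery rate (FDR) rules promise anomaly detection at a chosen precision without labels. When anomalies are rare, this promise rests on the extreme tail of a forecast being right. This article determines what remains possible when $p$-values are valid only up to an additive error, which may far exceed the rate of anomalies, or when only the forecast median is roughly right. For independent data, anomalies rarer than the error cannot be detected. In a time series, later forecast errors can stand in for labels. We show that the optimal rate of discoveries is given by a Bellman equation. We construct a single rule that decides without delay, controls the FDR at every finite time, and attains this rate on every stationary ergodic stream, up to an arbitrarily small loss in level. For autoregressions with unknown coefficients and an unknown noise law, we obtain finite-sample FDR control and, for rare additive anomalies, nearly the recall of an oracle that knows the whole model.
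\end{abstract}

\section{Introduction}

Monitoring systems in computing, medicine and industry watch a time series and must say at once whether its newest point is abnormal. Labels are seldom available, yet operators want to fix in advance the fraction of alarms that are false. Rebjock, Kurt, Januschowski and Callot~\cite{rebjock} proposed to turn a probabilistic forecast into $p$-values and pass them to an online rule controlling the false discovery rate (FDR)~\cite{bh}. They singled out two obstacles, the rarity of anomalies and serial dependence, and designed rules that address both for a discounted version of the FDR.

Such guarantees depend on the far tail of the forecast. If one point in a million is anomalous, a precision of $90\%$ calls for $p$-values that are accurate near $10^{-7}$. A forecaster fitted to unlabelled data cannot be expected to deliver this, because the few observations that far out are the ones whose status is in doubt. A more realistic premise is that forecast probabilities are correct up to an additive error $\eps$, say $10^{-2}$. All the anomalies then fit inside the error, and precision control appears hopeless.

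We show that serial dependence makes it possible. Consider a spike in an autoregression $x_t=\psi x_{t-1}+e_t$. If the spike is a large but legitimate innovation, the series continues from its new position and the next forecast error is ordinary. If it is an additive anomaly of size $\theta$, the forecaster is misled and the next error is shifted by $-\psi\theta$. This distinction goes back to Fox~\cite{fox}. Recognizing an \emph{ordinary} error needs only the bulk of the forecast. Later errors can therefore audit a detector, and the audits of its past alarms can justify raising the next alarm immediately.

Our main contribution is an exact account of how far this reaches (Theorem~\ref{thm:main}). A Bellman equation defines, from the law of the observations alone, a process $N_t$ that takes the place of the local FDR. No valid rule can do better than thresholding $N_t$. One rule, which does not know the law and controls the ordinary FDR at all times, does as well up to any prescribed loss in level. When anomalies disturb the later forecasts, the additive error $\eps$ costs only a factor $1-O(\eps)$ in the level, however rare they are (Corollary~\ref{cor:echo}).

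Our second contribution removes the given forecaster altogether (Theorem~\ref{thm:ar}). For autoregressions of known order, with unknown coefficients and arbitrarily heavy tails, we control the FDR in finite samples using only the contaminated stream. The recall is compared with that of the Bayes oracle, and the remainder in this comparison vanishes as anomalies become rarer. This settles, for the classical model of outliers in time series, the coupling of scorer and rule that was left aside in~\cite{rebjock}.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:background} explains why existing rules do not solve it. Section~\ref{sec:main} presents the rule and its optimality. Section~\ref{sec:ar} treats autoregressions, and Section~\ref{sec:conclusion} discusses limitations.

\section{Problem Formalization: Testing with an approximate forecaster}\label{sec:problem}

At time $t\ge1$ we receive a record $y_t\in\mathbb R^k$. It contains the observation $z_t$ and the output of a forecaster, such as a $p$-value $p_t$ or a predicted median $m_t$. The hidden label $A_t$ is $1$ for an anomaly and $0$ otherwise, and $\bar A_t=1-A_t$. A \emph{stream} is a random sequence $(y_t,A_t)_{t\ge1}$.

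\paragraph{Approximate calibration.}
Fix a context length $L\ge1$ and an error $\eps\in(0,1/2)$. Let
\[
\cF_t=\sigma(y_1,\dots,y_t),\qquad \cG_t=\cF_t\vee\sigma(A_t,A_{t-L},A_{t-2L},\dots).
\]
A stream is \emph{admissible} if
\begin{equation}\label{eq:adm}
\Prob\{A_{t+L}=0,\ y_{t+L}\in B\mid\cG_t\}\ \ge\ c_B\,\bar A_t
\qquad\text{for all } t\ge1,\ B\in\cB,
\end{equation}
where $\cB$ is one of the following two families, chosen once and for all.
\begin{itemize}[leftmargin=2.6em]
\item[(P)] \emph{Approximate $p$-values:} $B=\{p>u\}$ and $c_B=1-u-\eps$, for rational $u\in[0,1-\eps)$.
\item[(M)] \emph{Approximate medians:} $B=\{z>m\}$ or $B=\{z<m\}$, and $c_B=\frac12-\eps$.
\end{itemize}
It is enough to verify~\eqref{eq:adm} conditionally on any larger $\sigma$-field, such as the entire history.

For example, suppose that the forecast of $z_{t+L}$ uses $z_t,\dots,z_{t+L-1}$. Given any history ending in a normal point, suppose that an anomaly starts within $L$ steps with probability at most $\eps/2$, and that the $p$-value computed at time $t+L$ on the uncorrupted series is at most $u$ with probability at most $u+\eps/2$. Then (P) holds. Anomalies may take any values, last for any duration, and spoil every forecast whose context contains them. A normal point may have $p$-value zero with probability of order $\eps$.

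\paragraph{False discovery rate control.}
A \emph{rule} outputs $R_t\in\{0,1\}$ as a function of $y_1,\dots,y_t$ and of a random seed independent of the stream. We write
\[
R(T)=\sum_{t\le T}R_t,\qquad V(T)=\sum_{t\le T}R_t\bar A_t,\qquad
\FDR(T)=\E\Big[\frac{V(T)}{R(T)\vee1}\Big].
\]
The recall is $\Rec(T)=(R(T)-V(T))/(1\vee\sum_{t\le T}A_t)$. A rule is \emph{valid} at level $\alpha$ if $\FDR(T)\le\alpha$ for all $T$ and all admissible streams.

Validity involves no stationarity. We measure power on stationary ergodic records, which we extend to negative times. Let $\cP_t=\sigma(y_s:-\infty<s\le t)$. A \emph{detector} is a $\cP_0$-measurable $\phi\in[0,1]$, read as the probability of an alarm. When the labelled stream is stationary and $\pi=\Prob\{A_0=1\}>0$, the recall of the Bayes oracle at level $a$ is
\begin{equation}\label{eq:oracle}
\Rec^\star(a)=\sup\big\{\E[\phi A_0]/\pi\ :\ \E[\phi\bar A_0]\le a\,\E\phi\big\}.
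\end{equation}
This oracle knows the joint law of records and labels, and thresholds the local FDR $\Prob\{A_0=0\mid\cP_0\}$ as in~\cite{suncai}.

\section{Background: Online FDR control and unknown nulls}\label{sec:background}

\paragraph{Online rules.}
The rules descending from $\alpha$-investing~\cite{foster,jm,decay,saffron} reject when $p_t\le\alpha_t$, for a threshold $\alpha_t$ chosen from the past. The rule \textsc{lord}, for instance, keeps $\sum_{t\le T}\alpha_t\le\alpha(R(T)\vee1)$. There are extensions to local dependence~\cite{zrnic,rebjock,fisher} and to e-values~\cite{score,xu}. Their finite-sample guarantees start from valid $p$-values or e-values. Multiplicative errors in these are benign, since they only rescale the level; see~\cite{ignatiadis} for the offline case. Other online methods rely on a correctly specified model and are asymptotic~\cite{sast}, or estimate $p$-values from a calibration sample~\cite{kronert}. Recent feedback methods~\cite{gaif,mart} assume that labels are revealed, and those of~\cite{mart} then need no valid $p$-values.

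\paragraph{Unknown nulls.}
Offline, a null distribution can be estimated within a parametric family~\cite{efron,roquain}. In an i.i.d.\ mixture, the largest null component compatible with the data gives an identifiable bound on the local FDR~\cite{gw}. Our $N_t$ is a dynamic counterpart of that bound. The work closest in spirit is~\cite{acg}, where dependence identifies a nonparametric hidden Markov model. That work is offline, controls the FDR asymptotically, and requires Markov labels with conditionally independent observations. Later residuals have also long been used to find additive outliers in Gaussian time series~\cite{fox,chang}. We know of no earlier finite-sample online guarantee with nontrivial power for $\pi\ll\eps$ in the absence of labels.

\paragraph{Limitations of threshold rules.}
Under (P), three difficulties arise.
\begin{enumerate}[label=D.\arabic*]
\item \emph{Ignoring the error destroys precision.} Let all points be normal, with i.i.d.\ $p$-values that are $0$ with probability $\eps$ and uniform otherwise. This stream is admissible, and any rule that rejects zero $p$-values has $\FDR(T)\to1$.
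\item \emph{Correcting the $p$-values destroys power.} Run \textsc{lord} on $p_t+\eps$, and let each point be anomalous with probability at most $\pi$ given the past. The expected number of true discoveries is at most
\[
\pi\sum_{t\le T}\Prob\{\alpha_t\ge\eps\}\le\frac{\alpha\pi}{\eps}\,(\E R(T)+1).
\]
If $\alpha\pi\le\eps/4$ and this number is at least $\E R(T)/2$, then $\E R(T)\le1$, whatever $T$ is.
\item\label{d:iid} \emph{Without dependence, no rule works.} Take an i.i.d.\ mixture with exact null $p$-values and $\pi\le\eps$. Declaring all its points normal gives an admissible stream. A valid rule thus has probability at most $\alpha$ of ever raising an alarm, however strong the anomalies are.
\end{enumerate}

\section{Circumventing tail calibration}\label{sec:main}

\paragraph{Audits.}
Let $D$ be a positive multiple of $L$ and let $M\ge1$. An \emph{audit} with delay $D$ and bound $M$ is a sequence of $\cF_{t+D}$-measurable variables $W_t\in[0,M]$ with
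\begin{equation}\label{eq:audit}
\E[W_t\mid\cG_t]\ge\bar A_t .
\end{equation}
The constant $1$ is an audit. Others are built from it as follows. Let $W'$ be an audit, and let $B_t$ be an $\cF_t$-measurable choice from a fixed finite subset of $\cB\cup\{\mathrm{stop}\}$. Put
\begin{equation}\label{eq:chain}
W_t=\begin{cases}1&\text{if }B_t=\mathrm{stop},\\[2pt]
c_{B_t}^{-1}\,\one\{y_{t+L}\in B_t\}\,W'_{t+L}&\text{otherwise.}\end{cases}
\end{equation}
On an admissible stream $W$ is again an audit. To see this, condition on $\cG_{t+L}\supset\cG_t$, apply~\eqref{eq:audit} to $W'$, and then apply~\eqref{eq:adm}.

The simplest example is $W_t=\one\{p_{t+L}>u\}/(1-u-\eps)$. This is the weight of Storey~\cite{storey} and of \textsc{saffron}~\cite{saffron}, evaluated at a later $p$-value. The examples for (M) resemble the sign controls of~\cite{bc,adapt}. Because~\eqref{eq:audit} is conditional on $y_t$, an audit stays valid after we select the most extreme observations.

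\paragraph{Gating proposed alarms.}
Suppose that any algorithm proposes $\cF_t$-measurable alarm probabilities $\phi_t\in[0,1]$. We let its proposals through gradually, as their audits come in. Fix $\beta,\lambda\in(0,1)$ and set $\gamma_t=\lambda^2/(2(t+1)^2)$ for $t\ge0$. Let $w_t=\gamma_0$ for $t\le0$, and for $t\ge1$ let
\begin{equation}\label{eq:gate}
w_t=\max\big\{w_{t-1}\,e^{\lambda\phi_t(\beta-W_t)},\ \gamma_t\big\},
\qquad q_t=\phi_t\,(w_{t-D}\wedge1).
\end{equation}
The \emph{gate} raises an alarm at time $t$ with probability $q_t$, using independent coins. Note that $q_t$ is known at time $t$. The recursion is an exponentiated form of Page's cumulative sum~\cite{page}.

\begin{proposition}\label{prop:gate}
Let $\Delta=\sqrt{\lambda DM\log(e/\lambda)}$. If $W$ is an audit, then for arbitrary proposals the gate has $\FDR(T)\le\beta+13\Delta$ for all $T$. Moreover, $q_t=\phi_t$ whenever, for some $s\ge0$,
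\begin{equation}\label{eq:open}
\sum_{s<i\le t-D}\phi_i(\beta-W_i)\ \ge\ \lambda^{-1}\log(1/\gamma_s).
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:gate}.

Only times with a proposal contribute to~\eqref{eq:open}, so long gaps between anomalies cost nothing. If the audits of the proposals after time $s$ average a fixed amount below $\beta$, the gate is fully open after $O(\log(s+2))$ audited proposals, whatever happened earlier. Thus the gate does not suffer the $\alpha$-death studied in~\cite{decay,rebjock}, although it controls the undiscounted FDR.

\paragraph{The optimal rate of discoveries.}
Let the records be stationary. Choosing $B_t$ in~\eqref{eq:chain} to minimize the expected audit is a control problem. Its value iteration is $N^0_t=1$ and
\[
N^{d+1}_t=1\wedge\inf_{B\in\cB}c_B^{-1}\,\E\big[\one\{y_{t+L}\in B\}N^d_{t+L}\mid\cP_t\big].
\]
These stationary processes decrease with $d$. Their limit is the largest solution in $[0,1]$ of
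\begin{equation}\label{eq:bellman}
N_t=1\wedge\inf_{B\in\cB}c_B^{-1}\,\E\big[\one\{y_{t+L}\in B\}N_{t+L}\mid\cP_t\big].
\end{equation}
No labels enter this definition. Taking the supremum over detectors, let
\[
\rho(a)=\sup\big\{\E\phi\ :\ \E[\phi N_0]\le a\,\E\phi\big\}.
\]

\begin{theorem}\label{thm:main}
Fix $L$, $\eps$, one of the families \textup{(P)} and \textup{(M)}, and $0<\beta<\alpha<1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a rule, valid at level $\alpha$, that satisfies $V(T)\le\alpha R(T)+o_P(T)$ on every admissible stream, and
\[
R(T)/T\ \ge\ \rho(\beta)-o_P(1)
\]
for every stationary ergodic law of the records.
\item Every stationary ergodic law of the records has an admissible labelling on which the following holds for all rules with $\limsup_T\FDR(T)\le\alpha$. If $R(T)/T\ge r-o_P(1)$, then $r\le\rho(\alpha)$. If $\rho(\alpha)<1$ and $(R(T)-V(T))/T\ge s-o_P(1)$, then $s\le(1-\alpha)\rho(\alpha)$.
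\end{enumerate}
\end{theorem}
The proof is in Appendices~\ref{app:agg}--\ref{app:converse}.

The two bounds match as $\beta\uparrow\alpha$, except possibly at the single level $\alpha=\operatorname{ess\,inf}N_0$. Below that level, $\rho(\alpha)=0$. Above it, some detector satisfies the constraint strictly, and mixing with this detector shows that $\rho(\beta)\uparrow\rho(\alpha)$. So, away from that level and when $\rho(\alpha)<1$, the supremum of the rates of true discoveries that can be guaranteed is $(1-\alpha)\rho(\alpha)$. In particular, no other way of certifying alarms improves on the audits~\eqref{eq:chain}.

\paragraph{Anomalies with an echo.}
In example~\ref{d:iid} we have $N_t=1$. In contrast, suppose that after some event in $\cP_0$, each of $p_L,\dots,p_{dL}$ exceeds $u$ with probability at most $g(1-u-\eps)$, given the past $L$ steps earlier. Then $N_0\le g^d$ on that event, so a faint but lasting disturbance is enough. A single strong disturbance is also enough, as we now quantify.

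Under (P), fix $B_0=\{p>u\}\in\cB$ and let $\tau=1/(1-u-\eps)$. Under (M), let $B_0$ be any $\cP_0$-measurable choice of side and let $\tau=(1+2\eps)/(1-2\eps)$. In both cases put $\zeta=\Prob\{y_L\in B_0\mid A_0=1\}/c_{B_0}$. This is small when an anomaly makes the later $p$-value small, or makes the sign of the later error predictable.

\begin{corollary}\label{cor:echo}
On a stationary ergodic admissible stream with $0<\pi\le1-\alpha$, the rule of Theorem~\ref{thm:main} satisfies, for every $0<a<\beta/\tau$,
\[
\Rec(T)\ \ge\ \frac{1-\alpha}{1-a}\,\Rec^\star(a)-\frac{\zeta}{\beta-\tau a}-o_P(1).
\]
\end{corollary}
The proof is in Appendix~\ref{app:echo}. The ratio $\eps/\pi$ does not appear in the bound.

\section{Unknown autoregressions}\label{sec:ar}

We now assume that no forecaster is given, so that $y_t=z_t$. Write $\bx_t=(1,x_{t-1},\dots,x_{t-L})$ and $\beps=(L+1)\eps$, and assume $\beps<1/4$. The class $\mathcal A(L,\eps)$ consists of all streams with
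\[
x_t=\psi\cdot\bx_t+e_t\quad(t>L),\qquad z_t=x_t\ \text{ if }A_t=0,\qquad \Prob\{A_t=1\mid\cH_{t-1}\}\le\eps .
\]
Here all processes are adapted to a filtration $(\cH_t)$. Each $e_t$ is independent of $\cH_{t-1}$ and has the same continuous distribution function $F$, with $F(0)=1/2$. Both $\psi=(\psi_0,\dots,\psi_L)$ and $F$ are unknown. We assume neither moments nor stability, and anomalous values are arbitrary.

For power we consider Fox's \emph{additive model}. In it, $x_t$ is a stationary function of $(e_s)_{s\le t}$, $F$ has an everywhere positive density, and $z_t=x_t+\theta_t$. The $\theta_t$ are i.i.d.\ and independent of $(e_s)$, with $A_t=\one\{\theta_t\ne0\}$ and $0<\pi\le\eps$. We measure the strength of dependence by
\[
G=\min_{\|v\|=1}\E\Big|1-2F\big(\tfrac14|\psi_L|\,v\cdot\bx_0\big)\Big|.
\]
The expectation is continuous in $v$, and $v\cdot\bx_0\ne0$ almost surely because $F$ is continuous. Hence $G>0$ exactly when $\psi_L\ne0$.

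\begin{theorem}\label{thm:ar}
Let $\alpha\in(0,1)$ and $0<a<(1-4\beps)\alpha$. There is a rule, depending only on $L,\eps,\alpha,a$, with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\FDR(T)\le\alpha$ for all $T$ and all streams in $\mathcal A(L,\eps)$.
\item In every additive model with $G>8\beps$,
\[
\Rec(T)\ \ge\ \frac{1-\alpha}{1-a}\,\Rec^\star(a)-\omega(\pi)-o_P(1),
\]
where $\omega(\pi)\to0$ as $\pi\to0$. The function $\omega$ depends only on the law of $x$ and the parameters of the rule. It does not depend on the law of the anomaly sizes.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:ar}.

Some dependence is necessary. If $\psi_1=\dots=\psi_L=0$ in the additive model, then $z$ is itself an anomaly-free member of $\mathcal A(L,\eps)$. Any rule satisfying (a) then stays silent forever with probability at least $1-\alpha$.

\section{Conclusion, Limitations, and Future Work}\label{sec:conclusion}

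Precision can be controlled for arbitrarily rare anomalies with neither labels nor calibrated tails. What is needed is that anomalies leave a trace in later forecast errors, and equation~\eqref{eq:bellman} measures exactly how much that trace is worth.

Our model asks less of the $p$-values than the usual one, but more of the labels. The onset of an anomaly must be unlikely given the past, so arbitrary deterministic sets of anomalies are not covered. The bulk of the forecast must remain roughly right after a large normal observation. The rules are randomized, and the stream may not react to their coins. Theorem~\ref{thm:ar} needs the exact order of the autoregression for its power statement.

We report no experiments. The constants in Proposition~\ref{prop:gate} are conservative and imply a long initial phase. The rules of Theorems~\ref{thm:main} and~\ref{thm:ar} search through a countable list of detectors, and their power guarantees are asymptotic. Sharp finite-time costs and efficient versions remain open.

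\appendix
\section{Omitted proofs}

All our rules compute $\cF_t$-measurable probabilities $q_t$ and, given the stream, raise alarms independently with these probabilities. Write $Q_T=\sum_{t\le T}q_t$ and $Q^0_T=\sum_{t\le T}q_t\bar A_t$. The differences $R(T)-Q_T$ and $V(T)-Q^0_T$ are centred with variance at most $T$, so they are $o_P(T)$.

\begin{lemma}\label{lem:round}
Suppose that, for a constant $\lambda<1/4$ and a random variable $\Lambda\ge0$,
\begin{equation}\label{eq:key}
q_T\le2\lambda(1+Q_T)\quad\text{and}\quad Q^0_T\le\beta Q_T+\Lambda(1+Q_T)\qquad\text{for all }T.
\end{equation}
Then $\FDR(T)\le\beta+2\E\Lambda+4\lambda$ for all $T$.
\end{lemma}
\begin{proof}
Condition on the stream. For $t\le T$,
\[
\E\frac{R_t}{R(T)\vee1}=q_t\,\E\frac1{1+R(T)-R_t}
=q_t\int_0^1\prod_{s\le T,\,s\ne t}(1-q_sx)\,dx
\le q_t\int_0^1e^{-(Q_T-q_t)x}\,dx .
\]
The last integral is at most $1\wedge(Q_T-q_t)^{-1}$. If $Q_T\ge1$, then $q_t\le4\lambda Q_T$. Summing over normal points and averaging over the stream gives
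\[
(1-4\lambda)\FDR(T)\le\E\big[Q^0_T/(Q_T\vee1)\big]\le\beta+2\E\Lambda .
\]
Since $\FDR(T)\le1$, the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gate}}\label{app:gate}

Under~\eqref{eq:open}, the recursion and $w_s\ge\gamma_s$ give $w_{t-D}\ge1$. This proves the second claim.

For the first claim we may assume $\Delta\le1/13$. Put $\kappa=\lambda DM$, so that $\lambda\le\kappa\le\Delta^2$. We show that
\begin{equation}\label{eq:gatekey}
\text{the gate satisfies~\eqref{eq:key} with }\E\Lambda\le6\Delta .
\end{equation}
Lemma~\ref{lem:round} then gives $\FDR(T)\le\beta+12\Delta+4\Delta^2\le\beta+13\Delta$.

\paragraph{The audits are paid for.}
Let $\Phi(w)=w$ for $w\le1$ and $\Phi(w)=1+\log w$ for $w>1$. The derivative of $x\mapsto\Phi(we^x)$ is $1\wedge we^x$. Since $\gamma_t\le w_{t-1}$, each step of~\eqref{eq:gate} changes $\log w$ by at most $\lambda M$. By the mean value theorem,
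\[
\Phi\big(w_{t-1}e^{\lambda\phi_t(\beta-W_t)}\big)-\Phi(w_{t-1})=\vartheta_t\,\lambda q_t(\beta-W_t)
\quad\text{for some }\vartheta_t\in[e^{-\kappa},e^\kappa].
\]
Taking the maximum with $\gamma_t$ adds at most $\gamma_t$ to $\Phi$, and $\sum_{t\ge0}\gamma_t\le\lambda^2$. Therefore
\[
0\le\Phi(w_T)\le\lambda^2+\lambda\sum_{t\le T}q_t\big(e^\kappa\beta-e^{-\kappa}W_t\big).
\]
This has two consequences. First, $q_T\le\Phi(w_{T-D})\le2\lambda(1+Q_T)$. Second,
\begin{equation}\label{eq:paid}
\sum_{t\le T}q_tW_t\le e^{2\kappa}\beta Q_T+e^\kappa\lambda\le\beta Q_T+3\kappa(1+Q_T).
\end{equation}

\paragraph{The audits cover the false alarms.}
Let $\xi_t=1-W_t/\E[W_t\mid\cG_t]$ if $A_t=0$, and $\xi_t=0$ otherwise. By~\eqref{eq:audit},
\[
\bar A_t\le W_t+\xi_t,\qquad \E[\xi_t\mid\cG_t]=0,\qquad \E[\xi_t^2\mid\cG_t]\le M .
\]
Let $\nu_t=q_t/(1+Q_t)$, which is at most $2\lambda\wedge(1+Q_t)^{-1}$. Comparing with an integral over each interval $[1+Q_{t-1},1+Q_t]$, we get
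\[
\sum_t\nu_t^2\le\int_1^\infty\frac{2\lambda\wedge x^{-1}}{x}\,dx\le2\lambda\log(e/\lambda).
\]
The variable $\nu_t$ is $\cG_t$-measurable, $\xi_t$ is $\cG_{t+D}$-measurable, and $\cG_t\subset\cG_{t+D}$. So the $\nu_t\xi_t$ are martingale differences along each residue class modulo $D$. Let $Y=\sup_n|\sum_{t\le n}\nu_t\xi_t|$. Doob's $L^2$ inequality and the Cauchy--Schwarz inequality give
\[
\E Y\le\sum_{i=1}^D2\Big(M\,\E\sum_{t\equiv i}\nu_t^2\Big)^{1/2}\le2\sqrt2\,\Delta .
\]
As $1+Q_t$ is nondecreasing, summation by parts gives $|\sum_{t\le T}q_t\xi_t|\le2Y(1+Q_T)$. Together with~\eqref{eq:paid}, this proves~\eqref{eq:key} with $\Lambda=3\kappa+2Y$. Finally $\E\Lambda\le(3/13+4\sqrt2)\Delta\le6\Delta$. \qed

\subsection{Combining countably many gates}\label{app:agg}

\begin{lemma}\label{lem:agg}
Let $0<\beta<\alpha<1$. For $j\ge1$, let $\phi^j_t\in[0,1]$ be $\cF_t$-measurable and let $W^j_t\in[0,M_j]$ be $\cF_{t+D_j}$-measurable, where $M_j\ge1$ and $D_j$ is a positive multiple of $L$. There is a rule with the following properties.
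\begin{enumerate}[label=\textup{(\roman*)}]
\item If every $W^j$ is an audit, then $\FDR(T)\le\alpha$ for all $T$, and $V(T)\le\beta R(T)+o_P(T)$.
\item Let $(\phi_t,\tilde W_t)$ be bounded, stationary and ergodic, with $\E[\phi_0(\beta-\tilde W_0)]>0$. Suppose that for some $j$, almost surely, $\phi^j_t=\phi_t$ and $W^j_t\le\tilde W_t$ for all large $t$. Then $R(T)/T\ge\E\phi_0-o_P(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\eta=(\alpha-\beta)/13$. Divide time into epochs, where epoch $n$ consists of $n$ blocks of length $\ell_n=n^9$. If $T$ lies in epoch $n$, then $n\ell_n=o(T)$. In each block of epoch $n$, start a fresh gate for each $j\le n$, with $\lambda=\lambda_{j,n}$ chosen so that $\Delta=\eta/(2n^4)$. The values of $\Delta$ over all gates sum to at most $\eta$.

Let $q^j_t$ be the probability output by gate $j$. Define its reward in a block as the average of $q^j_t$ over that block. The rule uses $q_t=\sum_jv_jq^j_t$, where the probability vector $v$ is constant within a block and is chosen by exponential weights, restarted in each epoch. With $n$ experts, $n$ rounds and rewards in $[0,1]$, exponential weights earn at least the total reward of the best expert minus $\sqrt{(n/2)\log n}$ \cite[Theorem~2.2]{cbl}.

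(i) Index all gates by $g$. Let $v_g$ be the weight of gate $g$, $Q^g_T$ its total output up to time $T$, and $\Lambda_g$ its variable in~\eqref{eq:gatekey}. Summing over the gates started by time $T$,
\[
Q^0_T\le\beta Q_T+\sum_g\Lambda_g\,v_g(1+Q^g_T).
\]
Let $\Lambda=\sum_g\Lambda_g$, so that $\E\Lambda\le6\eta$. We have $v_g(1+Q^g_T)\le1+Q_T$. Since $\lambda_{j,n}\le\eta^2$, we also have $q_T\le2\eta^2(1+Q_T)$. Lemma~\ref{lem:round} gives $\FDR(T)\le\beta+13\eta=\alpha$. Moreover $Q^g_T\le\ell_n=o(T)$, so $Q^0_T\le\beta Q_T+o(T)$ almost surely.

(ii) For this fixed $j$, put $h_n=\lambda_{j,n}^{-1}\log(2/\lambda_{j,n}^2)$. Then $h_n=O(n^8\log^2n)=o(\ell_n)$. By~\eqref{eq:open}, almost surely, the reward of gate $j$ in every late block $(s,s+\ell_n]$ is at least
\[
U_{s,n}=\frac1{\ell_n}\sum_{t=s+1}^{s+\ell_n}\phi_t\,\one\Big\{\sum_{s<i\le t-D_j}\phi_i(\beta-\tilde W_i)\ge h_n\Big\}.
\]
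The law of $U_{s,n}$ does not depend on $s$. By the ergodic theorem, $U_{0,n}\to\E\phi_0$ almost surely and in $L^1$. Hence the length-weighted average of the $U_{s,n}$ over completed epochs tends to $\E\phi_0$ in $L^1$. The regret and the incomplete epoch contribute $o(T)$. So $Q_T/T\ge\E\phi_0-o_P(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:direct}

Call a function of the past \emph{simple} if it takes finitely many values and its level sets are finite Boolean combinations of rational boxes in finitely many recent records. Its values are either rationals in $[0,1]$ or elements of $\cB\cup\{\mathrm{stop}\}$. There are countably many simple functions. Their level sets form an algebra generating $\cP_0$. Hence, under any law, they approximate every detector in $L^1$, and every finite-valued choice in probability.

A \emph{simple audit} is obtained from the constant $1$ by applying~\eqref{eq:chain} finitely many times, with each $B_t$ a fixed simple function of the past at time $t$. In running the rule we replace records before time $1$ by zeros. This preserves the audit property and affects only finitely many $t$. Expectations below refer to the stationary versions.

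\begin{lemma}\label{lem:approx}
For stationary records and $\eta>0$, there is a simple audit with $\E[W_0\mid\cP_0]\ge N_0$ and $\E W_0\le\E N_0+\eta$.
\end{lemma}
\begin{proof}
Since $N^d\downarrow N$, it suffices to prove the claim with $N^d$ in place of $N$. We use induction on $d$, taking $W=1$ for $d=0$.

Choose a finite $\cB_0\subset\cB$ such that restricting the infimum in $N^{d+1}_0$ to $\cB_0$ raises its mean by at most $\eta/3$. Let $c=\min_{B\in\cB_0}c_B$. Choose a simple $B_0$ with values in $\cB_0\cup\{\mathrm{stop}\}$ that attains the restricted minimum outside an event of probability $c\eta/3$. Let $W'$ satisfy the claim for $N^d$ with error $c\eta/3$, and define $W$ by~\eqref{eq:chain}. The tower property gives $\E[W_0\mid\cP_0]\ge N^{d+1}_0$. Each of the three approximations adds at most $\eta/3$ to the mean.
\end{proof}

Apply Lemma~\ref{lem:agg} to all pairs of a simple detector and a simple audit, with $\beta'=(\alpha+\beta)/2$ in place of $\beta$. Part (i) gives validity and the bound on $V(T)$.

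Now let the records be stationary and ergodic, and let $\phi^*$ satisfy $\E[\phi^*N_0]\le\beta\E\phi^*$ and $\E\phi^*>0$. Take a simple $\phi$ with $\E|\phi-\phi^*|\le\eta$, and take $W$ from Lemma~\ref{lem:approx}. For small $\eta$,
\[
\E[\phi(\beta'-W_0)]\ge\E[\phi^*(\beta'-N_0)]-2\eta\ge(\beta'-\beta)\E\phi^*-2\eta>0 .
\]
Part (ii) gives $R(T)/T\ge\E\phi^*-\eta-o_P(1)$. Let $\eta\to0$ and take the supremum over $\phi^*$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:converse}

The main step is to find one labelling under which $N_t$ is the true local FDR at all times.

\begin{lemma}\label{lem:labels}
Stationary records can be given labels $(A_t)_{t\ge1}$ such that $\Prob\{A_t=0\mid\cP_t\}=N_t$, and such that~\eqref{eq:adm} holds with $\cG^+_t=\cG_t\vee\cP_t$ in place of $\cG_t$.
\end{lemma}
\begin{proof}
We first find a $\cP_{t+L}$-measurable $J_t\in[0,N_{t+L}]$ with
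\begin{equation}\label{eq:J}
\E[J_t\mid\cP_t]\le N_t,\qquad \E[J_t\one_B\mid\cP_t]\ge c_BN_t\quad(B\in\cB),
\end{equation}
where $\one_B=\one\{y_{t+L}\in B\}$. By~\eqref{eq:bellman}, $\E[N_{t+L}\one_B\mid\cP_t]\ge c_BN_t$.

Under (M), the two sets are disjoint and their constants sum to at most $1$. With $0/0=0$, we can take
\[
J_t=\sum_{B\in\cB}N_{t+L}\one_B\,\frac{c_BN_t}{\E[N_{t+L}\one_B\mid\cP_t]} .
\]
Under (P), take $J_t=N_{t+L}$ where $\E[N_{t+L}\mid\cP_t]\le N_t$. Elsewhere keep only the largest $p$-values:
\[
J_t=N_{t+L}\big(\one\{p_{t+L}>u^*\}+\vartheta\one\{p_{t+L}=u^*\}\big).
\]
Here the weighted conditional quantile $u^*$ and $\vartheta\in[0,1]$ are $\cP_t$-measurable and chosen so that $\E[J_t\mid\cP_t]=N_t$. In either case $\E[J_t\one_B\mid\cP_t]=N_t\wedge\E[N_{t+L}\one_B\mid\cP_t]\ge c_BN_t$. This proves~\eqref{eq:J}.

Next let $I_t=J_t+\vartheta'(1-J_t)$, with a $\cP_t$-measurable $\vartheta'\in[0,1]$ chosen so that $\E[I_t\mid\cP_t]=N_t$. For fixed records, let $\mu_t$ be the law on $\{0,1\}^2$ of $(\one\{U>I_t\},\one\{U>N_{t+L}\})$, where $U$ is uniform on $[0,1]$. Then $\mu_t(0,0)=I_t\wedge N_{t+L}\ge J_t$.

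Fix $i\in\{1,\dots,L\}$. We generate the records together with the labels $A_i,A_{i+L},\dots$ Draw $(y_s)_{s\le i}$ from the given law, and set $A_i=0$ with probability $N_i$. Suppose we have reached a time $t\equiv i$ modulo $L$. Draw $(y_{t+1},\dots,y_{t+L})$ and $A_{t+L}=b$ with density
\[
\frac{\mu_t(0,b)}{N_t}\quad\text{if }A_t=0,\qquad\frac{\mu_t(1,b)}{1-N_t}\quad\text{if }A_t=1 .
\]
These densities are relative to the given conditional law of the block given $\cP_t$, times counting measure in $b$. Both integrate to one because $\E[I_t\mid\cP_t]=N_t$.

If $\Prob\{A_t=0\mid\cP_t\}=N_t$, averaging over $A_t$ gives the density $\mu_t(0,b)+\mu_t(1,b)$. This equals $N_{t+L}$ for $b=0$ and $1-N_{t+L}$ for $b=1$. By induction, the records have the given law and $\Prob\{A_{t+L}=0\mid\cP_{t+L}\}=N_{t+L}$. On $\{A_t=0\}$,
\[
\Prob\{A_{t+L}=0,\ y_{t+L}\in B\mid\cG^+_t\}\ge\E[J_t\one_B\mid\cP_t]/N_t\ge c_B .
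\]
Finally, make the $L$ label sequences conditionally independent given all the records. Each claim involves only one residue class, so it is preserved.
\end{proof}

Use this labelling, and take any rule. Let $W$ be as in Lemma~\ref{lem:approx}. The argument after~\eqref{eq:chain} gives $\E[W_t\mid\cG^+_t]\ge\bar A_t$, and we also have $\E[W_t\mid\cP_t]\ge N_t$. In both inequalities the gap has mean at most $\eta$, because $\E\bar A_t=\E N_t$. Given the seed, each of
\[
\sum_{t\le T}R_t\big(W_t-\E[W_t\mid\cG^+_t]\big),\qquad\sum_{t\le T}R_t\big(W_t-\E[W_t\mid\cP_t]\big)
\]
is a sum of $D$ martingales with bounded increments. Hence $\E|V(T)-\sum_{t\le T}R_tN_t|\le2\eta T+O(\sqrt T)$. As $\eta$ is arbitrary, $V(T)=\sum_{t\le T}R_tN_t+o_P(T)$.

For $r\in[0,1]$, let $h(r)=\min\{\E[\phi N_0]:\E\phi=r\}$. The minimum is attained by a detector $\one\{N_0<x\}+\vartheta\one\{N_0=x\}$ with $x=x(r)\in[0,1]$, and then $\E(x-N_0)_+=xr-h(r)$. The function $h$ is continuous, and $\rho(\alpha)=\max\{r:h(r)\le\alpha r\}$. Since $R_t(x-N_t)\le(x-N_t)_+$, the ergodic theorem gives
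\begin{equation}\label{eq:lower}
V(T)\ge xR(T)-T\big(xr-h(r)\big)-o_P(T).
\end{equation}
If $R(T)/T\ge r-o_P(1)$ with $r>0$, then~\eqref{eq:lower} yields $V(T)/(R(T)\vee1)\ge h(r)/r-o_P(1)$. Thus $h(r)\le\alpha r$, that is, $r\le\rho(\alpha)$.

If $\rho=\rho(\alpha)<1$, then $h(\rho)=\alpha\rho$ by continuity. Taking $r=\rho$ in~\eqref{eq:lower} gives
\[
s\le(1-x)R(T)/T+(x-\alpha)\rho+o_P(1).
\]
For $x=1$ this is the second claim. For $x<1$, the first claim gives $(s-(x-\alpha)\rho)/(1-x)\le\rho$, which again means $s\le(1-\alpha)\rho$. \qed

\subsection{Proof of Corollary~\ref{cor:echo}}\label{app:echo}

Call a detector \emph{feasible} if it meets the constraint in~\eqref{eq:oracle}.

\begin{lemma}\label{lem:oracle}
Let $0<\pi\le1-a$, $\zeta\ge0$ and $\tau a<\beta$. Let $W$ be a bounded random variable with $\E[\phi W]\le\tau\E[\phi\bar A_0]+\pi\zeta$ for all feasible $\phi$. If $\zeta/(\beta-\tau a)<s<\Rec^\star(a)$, then some detector has $\E[\phi(\beta-W)]>0$ and $\E\phi\ge\pi s/(1-a)$.
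\end{lemma}
\begin{proof}
Take a feasible $\phi$ with $\E[\phi A_0]\ge\pi s$. Move it linearly towards the constant $1$ until the constraint is an equality, which is possible as $1-\pi\ge a$. Then $(1-a)\E\phi=\E[\phi A_0]\ge\pi s$, and $\E[\phi W]<\tau a\E\phi+(\beta-\tau a)\pi s\le\beta\E\phi$.
\end{proof}

Let $W=\one\{y_L\in B_0\}/c_{B_0}$. Then $\E[\phi A_0W]\le\pi\zeta$. We also have $\E[\phi\bar A_0W]\le\tau\E[\phi\bar A_0]$. Under (P), this is because $W\le\tau$. Under (M), stationarity and martingale convergence extend~\eqref{eq:adm} to conditioning on $\cP_0$ and $A_0$. On $\{A_0=0\}$ each side then has conditional probability at least $\frac12-\eps$, and hence at most $\frac12+\eps$.

The corollary is trivial if $\Rec^\star(a)\le\zeta/(\beta-\tau a)$. Otherwise, Lemma~\ref{lem:oracle} and $N_0\le\E[W\mid\cP_0]$ give $\rho(\beta)\ge\pi\Rec^\star(a)/(1-a)$. By Theorem~\ref{thm:main}(a), $R(T)-V(T)\ge(1-\alpha)\rho(\beta)T-o_P(T)$. Divide by $\sum_{t\le T}A_t=\pi T+o(T)$. \qed

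\subsection{Proof of Theorem~\ref{thm:ar}}\label{app:ar}

Let $c=1-4\beps$. Choose $\beta\in(a/c,\alpha)$ and put $\eta=(\alpha-\beta)/2$. Let $K$ satisfy $\Prob\{|e_t|>K\}=3\beps$. Write $\bz_s=(1,z_{s-1},\dots,z_{s-L})$ and $r_s(\psi')=z_s-\psi'\cdot\bz_s$. Call $s$ \emph{clean} if $A_{s-L}=\dots=A_s=0$. For clean $s$ we have $\bz_s=\bx_s$ and $r_s(\psi)=e_s$.

\paragraph{A confidence set.}
We invert sign tests, in the spirit of~\cite{coudin}. Let $v_1,v_2,\dots$ be dense in the unit sphere of $\mathbb R^{L+1}$. Put $b_t=\sqrt{2t\log(6t^3/\eta)}$ and $k_t=\beps t+(L+2)b_t$. Let $C_t$ be the set of pairs $(\psi',K')$ with
\begin{align}
\sum_{L<s\le t}\sgn(v_i\cdot\bz_s)\sgn r_s(\psi')&\le2k_t\qquad\text{for all }i\le t,\label{eq:sign}\\
\sum_{L<s\le t}\one\{|r_s(\psi')|>K'\}&\ge3\beps(t-L)-k_t.\label{eq:scale}
\end{align}
Consider the $t+2$ martingales with increments
\[
\sgn(v_i\cdot\bx_s)\sgn e_s\ \ (i\le t),\qquad 3\beps-\one\{|e_s|>K\},\qquad A_s-\E[A_s\mid\cH_{s-1}].
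\]
The first two kinds are summed over $L<s\le t$, and the last over $1\le s\le t$. All increments are bounded by $1$. By the Azuma--Hoeffding inequality, all these martingales are at most $b_t$ at time $t$, except with probability $\eta/(2t^2)$.

On this event, at most $(L+1)\sum_{s\le t}A_s\le\beps t+(L+1)b_t$ indices are not clean, and so $(\psi,K)\in C_t$. Thus $(\psi,K)\in C_t$ for all $t$ with probability at least $1-\eta$. By the Borel--Cantelli lemma, it holds for all large $t$ almost surely.

\paragraph{The rule and its validity.}
Define
\[
W_t=c^{-1}\one\big\{|r_{t+L}(\psi')|\le K'\text{ for some }(\psi',K')\in C_t\big\}.
\]
The event is semialgebraic in the data, hence measurable. Our rule is that of Lemma~\ref{lem:agg} with levels $\beta<\alpha-\eta$, applied to all simple detectors paired with $W$, with $D=L$ and $M=1/c$.

Let $W^\circ_t=W_t\vee c^{-1}\one\{|r_{t+L}(\psi)|\le K\}$. If $A_t=0$, then given $\cH_t\supset\cG_t$, the probability that $t+L$ is clean and $|e_{t+L}|\le K$ is at least $1-L\eps-3\beps\ge c$. Hence $W^\circ$ is an audit.

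Compare our rule with the one that uses $W^\circ$ and the same coins. They agree at all times with probability at least $1-\eta$. They also agree in all late epochs almost surely, because each epoch starts afresh. Lemma~\ref{lem:agg}(i) therefore gives part (a), as well as $V(T)\le\beta R(T)+o_P(T)$.

\paragraph{The confidence set is eventually small.}
Consider an additive model with $G>8\beps$. It is ergodic, being a function of the i.i.d.\ sequence $(e_t,\theta_t)$. Let $\sigma=|\psi_L|/2$. Since $v\cdot\bx_0\ne0$ almost surely for every unit $v$, compactness gives $\delta>0$ with
\[
\sup_{\|v\|=1}\Prob\{|v\cdot\bx_0|\le2\delta\|\bx_0\|\}\le G/4 .
\]
Choose a finite $\delta$-net of the sphere among the $v_i$. Suppose that $\|\psi-\psi'\|\ge\sigma$, and let $v$ be a net point within $\delta$ of the direction of $\psi-\psi'$. If $|v\cdot\bx_s|>2\delta\|\bx_s\|$, then
\[
\sgn(v\cdot\bx_s)\,(\psi-\psi')\cdot\bx_s\ge\tfrac\sigma2|v\cdot\bx_s| .
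\]
So the summand in~\eqref{eq:sign} for this $v$ is at least
\[
\sgn(v\cdot\bx_s)\sgn\big(e_s+\tfrac\sigma2v\cdot\bx_s\big)
-2\cdot\one\{s\text{ not clean}\}-2\cdot\one\{|v\cdot\bx_s|\le2\delta\|\bx_s\|\}.
\]
This bound depends on $\psi'$ only through $v$. Its first term has mean $\E|1-2F(-\frac\sigma2v\cdot\bx_0)|\ge G$, so its mean is at least $G/2-2\beps>2\beps$. Since $2k_t/t\to2\beps$, the ergodic theorem shows that~\eqref{eq:sign} eventually excludes all such $\psi'$.

Now put $S_s=|e_s|+\sigma\|\bx_s\|$, and choose $\bar K$ with $\Prob\{S_0>\bar K\}<\beps$. If $\|\psi-\psi'\|\le\sigma$ and $K'>\bar K$, an index counted in~\eqref{eq:scale} either is not clean or has $S_s>\bar K$. Such indices have limiting frequency below $2\beps$, while the right side of~\eqref{eq:scale} is $2\beps t-o(t)$. These pairs are also eventually excluded. Hence almost surely, for all large $t$,
\[
W_t\le\tilde W_t:=c^{-1}\one\Big\{\min_{\|\psi'-\psi\|\le\sigma}|r_{t+L}(\psi')|\le\bar K\Big\},
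\]
and $\tilde W$ is stationary.

\paragraph{Rare anomalies either echo or escape the oracle.}
Fix $H,C>0$ and a feasible detector $\phi$. Suppose that $A_1=\dots=A_L=0$ and $\|\psi'-\psi\|\le\sigma$. Then
\[
r_L(\psi')=e_L+(\psi-\psi')\cdot\bx_L-\psi'_L\theta_0,\qquad|\psi'_L|\ge\sigma .
\]
If moreover $|\theta_0|>H$, then $\tilde W_0>0$ forces $S_L\ge\sigma H-\bar K$.

For smaller anomalies, let $f$ be the density of $F$, and let $\E_h$ denote expectation with $\theta_0$ set to $h$. Feasibility gives $\E_0\phi\le a\pi/((1-a)(1-\pi))$. As far as $\phi$ is concerned, setting $\theta_0=h$ shifts $e_0$ by $h$. Therefore
\[
\sup_{|h|\le H}\E_h\phi\le C\,\E_0\phi+\chi(H,C),\qquad
\chi(H,C)=\sup_{|h|\le H}\int\big(f(e-h)-Cf(e)\big)_+\,de .
\]
The integral is continuous in $h$. It decreases to $0$ as $C\to\infty$, because $f>0$. By Dini's theorem, $\chi(H,C)\to0$ for fixed $H$.

Combining the two cases gives $\E[\phi A_0\tilde W_0]\le\pi\zeta(\pi)$, where
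\[
\zeta(\pi)=\frac1c\inf_{H,C}\Big\{L\pi+\Prob\{S_0\ge\sigma H-\bar K\}+\frac{Ca\pi}{(1-a)(1-\pi)}+\chi(H,C)\Big\}.
\]
This does not involve the law of the anomaly sizes. Choosing first $H$ large and then $C$ large shows that $\zeta(\pi)\to0$ as $\pi\to0$.

\paragraph{Conclusion.}
Let $\omega(\pi)=\zeta(\pi)/(\beta-a/c)$. Part (b) is trivial if $\Rec^\star(a)\le\omega(\pi)$. Otherwise take $s\in(\omega(\pi),\Rec^\star(a))$. Since $\tilde W_0\le1/c$ and $\pi\le\eps<1-a$, Lemma~\ref{lem:oracle} applies with $\tau=1/c$. It gives a detector with $\E[\phi(\beta-\tilde W_0)]>0$ and $\E\phi\ge\pi s/(1-a)$.

The strict inequality survives approximation by a simple detector. Lemma~\ref{lem:agg}(ii) then gives $R(T)/T\ge\pi s/(1-a)-o_P(1)$. Combined with $V(T)\le\alpha R(T)+o_P(T)$, this yields $\Rec(T)\ge(1-\alpha)s/(1-a)-o_P(1)$. Let $s\uparrow\Rec^\star(a)$. \qed

\end{document}
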